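\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Parallelism for Block-Coordinate Frank-Wolfe Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many parallel rounds of linear minimization are needed to minimize a convex function over a product of $n$ convex sets of fixed dimension $d$. No assumption is made on how the objective couples the blocks. If $d\ge3$ and each block may be queried $N$ times in total, then at accuracy $n^{-2}$ the optimal number of rounds is $\max\{1,\sqrt n/N^{2/(d-2)}\}$, up to a factor $n^{o(1)}$. Our upper bound depends only polylogarithmically on the accuracy, and our lower bound holds for all randomized algorithms. For $d=2$, polylogarithmically many rounds and queries per block suffice. For minibatches of size $\tau$, nearly linear speedup is always available up to $\tau=\sqrt n$, and it can fail beyond $n^{1/2+1/d}$. Polylogarithmic depth becomes possible at $\tau=n^{(d+2)/4}$, and this exponent is exact. These are oracle bounds: computation at the server is not charged.
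\end{abstract}

\section{Introduction}
The Frank-Wolfe algorithm~\cite{FW} accesses its feasible set only by minimizing linear functions over it. This is particularly convenient for problems of the form
\begin{equation}\label{eq:problem}
f^*=\min\ f(x)\quad\text{s.t.}\quad x=(x_1,\dots,x_n)\in\cM=\cM_1\times\dots\times\cM_n,
\end{equation}
where $f$ is convex and each $\cM_i\subset\R^d$ is compact and convex. Here the linear problem splits into calls to the \emph{block oracles}
\begin{equation}\label{eq:oracle}
g\ \longmapsto\ \text{a minimizer of }\ip{g}{u}\text{ over }u\in\cM_i .
\end{equation}
Dantzig-Wolfe decomposition~\cite{DW} calls all these oracles in every iteration. The Block-Coordinate Frank-Wolfe method (\textsc{Bcfw})~\cite{LJSP} calls one at a time.

Wang et al.~\cite{Wang} asked how much is gained when $\tau$ workers call the oracles in parallel. Their method \textsc{Ap-Bcfw} converges at rate $O(1/k)$, with a speedup governed by an expected set curvature. The speedup is linear when the blocks interact weakly, and their bound gives none when the interaction is strong. This leaves a basic question open. Does coupling obstruct every parallel algorithm, and if so, by how much?

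We answer this question for blocks of fixed dimension. We measure an algorithm by its number of \emph{rounds}, by its \emph{load} (the largest number of calls to one block), and by its \emph{width} (the largest number of calls in one round, that is, the minibatch size).

\textbf{Contributions.} We prove the following.
\begin{itemize}
\item For every $1\le R\le\sqrt n$, problem~\eqref{eq:problem} can be solved in $\tO(R)$ rounds with load $\tO((\sqrt n/R)^{(d-2)/2})$. The accuracy enters only through logarithms, and no curvature or incoherence parameter appears.
\item This entire tradeoff is optimal for every $d\ge3$, up to a factor $n^{o(1)}$. The lower bound applies to all randomized algorithms and uses a smooth objective.
\item The width needed for polylogarithmically many rounds is $n^{(d+2)/4\pm o(1)}$ for every $d\ge2$. Thus $n$ workers give nearly perfect speedup for every objective when the blocks are planar, and they cannot do so when the blocks are three-dimensional.
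\end{itemize}
The server knows $f$ and may compute without limit. This strengthens the lower bounds, but it means that our algorithms are not meant for direct implementation. We now compare with earlier work.

\textbf{Block Frank-Wolfe methods.} Random minibatches and delays are treated in~\cite{Wang}, cyclic updates in~\cite{BPS}, and general activation patterns in~\cite{BHPW}. These methods have cheap iterations and allow blocks of any dimension. Their iteration bounds are polynomial in the inverse accuracy.

\textbf{High-accuracy decomposition.} For fixed $d$, interior-point methods take $\tO(\sqrt n)$ iterations~\cite{NN}. Robust variants~\cite{LSZ} need only $\tO(n)$ block queries in total, as explained by Dong et al.~\cite{Dong}, who also give a sequential method that is nearly linear in $nd$. These results correspond to the endpoint $R=\sqrt n$ of our tradeoff, with average load in place of maximum load. Scaling methods for sums of univariate functions appear in~\cite{HS}. At the other extreme, one can approximate every block in advance to the final accuracy~\cite{Dudley,BI}, but the load is then polynomial in the inverse accuracy.

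\textbf{Lower bounds.} Parallel lower bounds for a nonsmooth function of many variables are proved in~\cite{Nem,DG,BJLLS}. Iteration lower bounds for Dantzig-Wolfe methods on packing problems are proved in~\cite{KY}. These constructions hide information in high-dimensional objects. In our setting, everything unknown lies in sets of fixed dimension.

\textbf{Other related work.} Our upper bounds use the approximation argument of Dudley, Bronshteyn and Ivanov~\cite{Dudley,BI}, optimal designs~\cite{KW}, and barycentric spanners~\cite{AK}. Repeatedly changing the metric is the idea behind rescaling algorithms~\cite{DVZ}. Obtaining an algorithm from a Bayesian analysis and the minimax theorem follows~\cite{BDKP}. Our lower bounds use pointer chasing~\cite{NW93}, polynomial designs~\cite{NW94}, and secret sharing~\cite{Shamir}.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball in $\R^d$, and $B^n$ for the product of $n$ such balls. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $s_\pm=\max\{\pm s,0\}$. The dimension $d\ge2$ is fixed, and constants may depend on it. The accuracy is $\epsilon\in(0,1)$, and $\tO$ hides powers of $\log(2n/\epsilon)$.

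\section{Algorithm}
An \emph{instance} consists of nonempty compact convex sets $\cM_i\subseteq B$, together with a rule for breaking ties in~\eqref{eq:oracle}. The objective $f:\R^{nd}\to\R$ is convex, $1$-Lipschitz and known. In each round the server names a list of blocks and directions, using earlier answers and its own random bits. The workers then return the oracle answers. An algorithm has \emph{accuracy} $\epsilon$ if, on every instance, it outputs with probability at least $2/3$ a point $x\in\cM$ with $f(x)\le f^*+\epsilon$. Bounds on rounds, load and width must hold in every execution.

Our workers run one local routine, which we call a \emph{survey}. It approximates a block as seen from a point $m$, finely in angle but only coarsely in distance.

\begin{lemma}[Survey]\label{lem:survey}
Let $\theta,\sigma\in(0,1]$ and $m\in B$, and let $\|\cdot\|$ be a norm with $\sigma|g|\le\|g\|\le6|g|$. Using $\theta^{-(d-2)/2}\,\mathrm{polylog}\frac2{\theta\sigma}$ calls to block $i$, in $\mathrm{polylog}\frac2{\theta\sigma}$ rounds, one can compute a polytope $I$ with the following properties.
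\begin{enumerate}
\item Every point of $I$ is within distance $\sigma$ of the convex hull of the oracle answers.
\item The block $\cM_i$ lies in the \emph{halo} of $I$, defined as the set of all $u\in B$ of the form
\[
u=m+\lambda(z-m)+e+e',\quad z\in I,\quad|\lambda-1|\le\tfrac1{16},\quad\|e\|_*\le\theta\|u-m\|_*,\quad|e'|\le\sigma .
\]
\end{enumerate}
For given $\theta$ and $\sigma$, the request sent to the worker and the reply $I$ can be taken from fixed finite sets.
\end{lemma}

Approximating a convex body to precision $\theta$ can require $\theta^{-(d-1)/2}$ vertices. The freedom in $\lambda$ saves one dimension, and this saving is needed for the sharp exponents.

Algorithm~\ref{alg:main} uses surveys to search for a feasible point below a given level $\ell$. It keeps a set $P$ of candidate solutions and surveys each block in a norm fitted to $P$.

\begin{algorithm}[t]
\caption{Parallel Frank-Wolfe with block rescaling}\label{alg:main}
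\begin{algorithmic}
\STATE \textsc{Server}
\STATE \textbf{Input:} a level $\ell$. Set $\theta=1/(8\sqrt{nd})$, $\sigma=\epsilon/(24n)$ and $P=\{x\in B^n:f(x)\le\ell\}$.
\FOR{$\lceil\log_2(4\sqrt n/\epsilon)\rceil$ stages}
\STATE 1. If $P$ is empty, stop and report failure.
\STATE 2. Find a distribution $\mu$ on $P$ maximizing $\sum_i\log\det S_i$, where $S_i=\sigma^2\mathrm{Id}+\Cov_\mu(x_i)$.
\STATE 3. For all $i$, request a survey with center $m_i=\E_\mu x_i$ and norm $\|g\|_i=(g^\top S_ig)^{1/2}$.
\STATE 4. Intersect $P$ with the product of the halos.
\ENDFOR
\STATE \textbf{Output:} a minimizer $\hat x$ of $f$ over $\prod_i\conv\{\text{answers of oracle }i\}$.
\STATE \textsc{Workers}
\STATE Run each requested survey, and return its polytope and the oracle answers.
\end{algorithmic}
\end{algorithm}

Three questions arise.
\begin{itemize}
\item How many rounds and calls does this scheme need?
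\item Can additional rounds reduce the load, and what is the best possible exchange rate?
\item What speedup is possible with a given minibatch size?
\end{itemize}
Section~\ref{sec:main} settles the first two, and Section~\ref{sec:batch} addresses the third. Proofs are in the appendices.

\subsection{Main convergence results}\label{sec:main}

\begin{theorem}[Polylogarithmic depth]\label{thm:fast}
If $\ell\ge f^*$, Algorithm~\ref{alg:main} returns $\hat x\in\cM$ with $f(\hat x)\le\ell+\epsilon/2$. Bisection on $\ell$ therefore gives a deterministic algorithm of accuracy $\epsilon$ with $\tO(1)$ rounds and load $\tO(n^{(d-2)/4})$.
\end{theorem}

With more rounds, coarser surveys are enough.

\begin{theorem}[Rounds versus load]\label{thm:upper}
For every $1\le R\le\sqrt n$ there is a randomized algorithm of accuracy $\epsilon$ with
\[
\tO(R)\ \text{rounds}\qquad\text{and load}\qquad\tO\big((\sqrt n/R)^{(d-2)/2}\big).
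\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $d\ge3$ and $\eta>0$. For all sufficiently large $n$ and every $N\ge1$, there is a convex $1$-Lipschitz objective with $1$-Lipschitz gradient for which every algorithm of accuracy $n^{-2}$ and load $N$ needs at least
\[
n^{1/2-\eta}\,N^{-2/(d-2)}
\]
rounds.
\end{theorem}

Hence, for $d\ge3$ and $\epsilon=n^{-c}$ with any fixed $c\ge2$, the optimal pairs of rounds and load lie on the curve
\[
R\cdot N^{2/(d-2)}=n^{1/2\pm o(1)} .
\]

\textbf{Why coupling does not enter:} The linearization of $f$ at an optimum splits into affine functions $w_i$, each nonnegative on its own block. At a candidate whose value is below the optimum, their sum is negative. The positive terms are therefore bounded by the negative ones, which come only from survey error. Comparing that error with the previous stage loses a factor $\sqrt{nd}$, so precision $\theta\approx1/\sqrt n$ gives a contraction.

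\textbf{Why extra rounds help:} Under any prior on instances, the posterior law of the optimal $x_i$ is a martingale. It changes shape only $\tO(1)$ times, so block $i$ needs only $\tO(1)$ surveys. In a typical round among $R$, only about a $1/R$ fraction of the blocks is out of date, and the loss falls from $\sqrt n$ to $\sqrt n/R$. The minimax theorem then removes the prior. In particular, Theorem~\ref{thm:upper} is an existence result.

\textbf{Why the curve is optimal:} The hard instance stores a chain of $L$ table lookups in the vertices of the blocks. A block with $b^{d-2}$ storage cells cannot be read with much smaller load. However, a convex combination can fake the content of a cell by borrowing weight about $b^{-2}$ from other cells. We prevent this by spreading each table over about $b^4$ blocks and providing about $L$ alternative tables for each step. A hierarchy of addresses keeps false chains away from the tables used by the true chain. Altogether $n\approx L^2b^4$.

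\subsection{Effect of the minibatch size}\label{sec:batch}
We now bound the width $\tau$ and let the server concentrate its calls on any blocks it likes.

\begin{theorem}[Minibatches]\label{thm:batch}
For every $d\ge2$ and $\tau\ge1$, there is an algorithm of accuracy $\epsilon$ and width $\tau$ with
\[
\tO\Big(1+\frac n\tau+\sqrt n\,\Big(\frac{\sqrt n}{\tau}\Big)^{2/d}\Big)
\]
rounds. Conversely, fix $\eta>0$. For all sufficiently large $n$ and every $\tau$, there is a smooth objective for which accuracy $n^{-2}$ at width $\tau$ requires at least
$\max\{n/\tau,\ n^{1/2-\eta}\tau^{-2/(d+2)}\}$ rounds.
\end{theorem}

At accuracy $n^{-2}$, the sequential complexity is $n$ up to logarithms. The speedup over the best sequential algorithm is thus nearly linear for all $\tau\le\sqrt n$. It falls short by a polynomial factor once $\tau\ge n^{1/2+1/d+\Omega(1)}$. Width $n^{(d+2)/4}$ gives polylogarithmic depth, while any smaller exponent forces polynomial depth.

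\begin{example}[Univariate costs]
Consider minimizing $f(x)+\sum_i\phi_i(x_i)$ over $[-1,1]^n$, where each $\phi_i:[-1,1]\to[-1,1]$ is an unknown continuous convex function. Agent $i$ answers a price $c$ with a minimizer of $\phi_i(s)+cs$. This implements the oracle for the truncated epigraph of $\phi_i$, which is planar. After rescaling, Theorem~\ref{thm:fast} shows that $\tO(1)$ rounds of prices suffice, whatever the coupling $f$ is.
\end{example}

\begin{example}[Three-dimensional blocks]
For $d=3$ the tradeoff is $RN^2=n^{1/2\pm o(1)}$. A batch method calls each block once per iteration, so it has $N=R$. Every such method, including fully corrective Frank-Wolfe and Dantzig-Wolfe decomposition, therefore needs $n^{1/6-o(1)}$ iterations in the worst case. For general $d$ this bound is $n^{1/2-1/d-o(1)}$.
\end{example}

\subsection{Asynchronous updates}
The lower bounds also apply to asynchronous systems. Suppose each call takes at least one unit of time, with durations independent of the instance. Calls started in the same interval $[t-1,t)$ cannot depend on one another's answers, so they form one round. With $\tau$ workers there are at most $\tau$ such calls. Theorems~\ref{thm:lower} and~\ref{thm:batch} thus bound the wall-clock time from below under any scheduling rule.

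\section{Conclusion}
For products of sets of fixed dimension, we have found the optimal tradeoff between rounds and oracle calls per block, and the exact width exponent for polylogarithmic depth. Coupling is no obstacle to parallelism for planar blocks, and it is a polynomial obstacle from dimension three onward. Several questions remain. For $d\ge3$, the two bounds of Theorem~\ref{thm:batch} do not match when $\tau$ is strictly between $\sqrt n$ and $n^{(d+2)/4}$. We do not know whether the tradeoff can be attained with polynomial-time computation at the server. Finally, our upper bounds give nothing useful for high-dimensional blocks, such as those of general structural SVMs.

\appendix
\section{Convergence analysis}

\subsection{Surveys}
We use the guarantee of the center-of-gravity method~\cite[Theorem 2.1]{Bubeck}. For a convex function $\psi:B\to[-c,c]$, after $t$ queries for a value and a subgradient, the best value found exceeds $\min_B\psi$ by at most $2c(1-1/e)^{t/d}$.

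\begin{lemma}\label{lem:dist}
Let $M,D\subseteq\varrho B$ be nonempty compact convex sets, with $D$ known, and let $0<\xi\le\varrho$. After $O(\log(2\varrho/\xi))$ calls to the oracle of $M$, the convex hull $I$ of the answers satisfies $\dist(I,D)\le\dist(M,D)+\xi$.
\end{lemma}
\begin{proof}
Let $\psi_M(g)=\max_{u\in M,v\in D}\ip{g}{v-u}$. Its minimum over $B$ is $-\dist(M,D)$, and one call gives a value and a subgradient. Run the center-of-gravity method to accuracy $\xi$. All the values and subgradients obtained are also valid for $\psi_I$. The best value therefore lies between $-\dist(M,D)$ and $-\dist(I,D)+\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survey}]
We first treat the Euclidean norm with center $0$. Let $M\subseteq\varrho B$ and $0<\xi\le1\le\varrho$. We find answers whose convex hull $I$ has the following property: every $u\in M$ can be written as
\begin{equation}\label{eq:euclid}
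u=\lambda z+e,\qquad z\in I,\quad|\lambda-1|\le\tfrac1{16},\quad|e|\le\theta|u|+\xi .
\end{equation}
One use of Lemma~\ref{lem:dist}, with $D=(\xi/3)B$ and accuracy $\xi/3$, handles all $u$ with $|u|\le\xi/3$.

Every other $u\in M$ has the form $u=h(1,v)$ with $|v|\le\sqrt d$ and $\xi/(3\sqrt d)\le h\le\varrho$, after choosing one of $2d$ signed coordinates as the first. Cover this range of $h$ by $O(\log(2\varrho/\xi))$ intervals $[H,\frac{17}{16}H]$. We treat all coordinates and intervals in parallel, so fix one of each. Put $\theta'=\theta/3$ and
\[
\begin{aligned}
\bar M&=\{v:|v|\le\sqrt d,\ h(1,v)\in M\text{ for some }h\in[H,\tfrac{17}{16}H]\},\\
D(p,s)&=\{h(1,v):h\in[H,\tfrac{17}{16}H],\ |v|\le\sqrt d,\ |v-p|\le s\}.
\end{aligned}
\]
The sets $D(p,s)$ are compact and convex. Let $p$ range over a $\sqrt{\theta'}$-net of the sphere of radius $3\sqrt d$ in $\R^{d-1}$. The net has $O(\theta^{-(d-2)/2})$ points, which we also treat in parallel.

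Call $s$ \emph{successful} if $D(p,s)$ is nonempty and Lemma~\ref{lem:dist}, run with accuracy $\theta'H$, gives a hull within distance $\theta'H$ of it. Suppose $\bar M\neq\emptyset$, since otherwise there is nothing to prove. Every $s\ge\dist(p,\bar M)$ is successful, including $s=4\sqrt d$, while $s=0$ is not. Bisection therefore finds a successful $s\le\dist(p,\bar M)+\theta'$. This gives a point $z_p=h_p(1,v_p)\in D(p,s)$ within $\theta'H$ of $I$, with
\begin{equation}\label{eq:near}
|v_p-p|\le|v-p|+\theta'\qquad\text{for all }v\in\bar M .
\end{equation}

Let $v\in\bar M$ have distance $\Delta>0$ from $\conv\{v_p\}$. Choose a unit vector $g$ with $\ip{g}{v-v_p}\ge\Delta$ for all $p$. Choose a net point $p$ within $\sqrt{\theta'}$ of the point where the ray from $v$ in direction $g$ meets the sphere. Then $s'=\ip{g}{p-v}\ge1$, and
\[
s'+\Delta\le|p-v_p|,\qquad|p-v|\le\sqrt{s'^2+\theta'}\le s'+\theta'/2 .
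\]
By~\eqref{eq:near}, $\Delta\le2\theta'$.

So for each $u=h(1,v)$ under consideration there is $\bar v\in\conv\{v_p\}$ with $|v-\bar v|\le2\theta'$. Dividing the convex weights by $h_p$ and normalizing gives a point $\bar h(1,\bar v)\in\conv\{z_p\}$. It lies within $\theta'H$ of some $z\in I$. With $\lambda=h/\bar h$ we get $|u-\lambda z|\le3\theta'h\le\theta|u|$, which proves~\eqref{eq:euclid}.

Now consider a general norm. By John's theorem and compactness, a fixed finite list of matrices contains a matrix $U$ with $|Uv|\le\|v\|_*\le2\sqrt d\,|Uv|$ for all $v$. Let $\xi=c\sigma^2$ for a small constant $c$. Round $m$ to a point $\tilde m$ of a finite $\xi$-net of $B$. The request is $(U,\tilde m)$. Apply~\eqref{eq:euclid} to $U(\cM_i-\tilde m)\subseteq(2/\sigma)B$ with precision $\theta/(2\sqrt d)$. Every $u\in\cM_i$ then satisfies
\[
u=\tilde m+\lambda(z-\tilde m)+e,\qquad\|e\|_*\le\theta\|u-m\|_*+O(\xi/\sigma),
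\]
with $z$ in the hull of the answers. The reply is the hull of the answers after rounding them to the same net. Replace $\tilde m$ by $m$, replace $z$ by the corresponding point of the reply, and shorten $e$ to the required length. Since $|v|\le6\|v\|_*$, these changes leave a remainder $e'$ of length $O(\xi/\sigma)$, which is at most $\sigma$ for small $c$.
\end{proof}

We use surveys through one inequality. Let $w$ be an affine function with $|\nabla w|\le2$ that is nonnegative on the oracle answers. Then $w\ge-2\sigma$ on $I$. For $u$ in the halo we have $w(u)=\lambda w(z)+(1-\lambda)w(m)+\ip{\nabla w}{e+e'}$, and so
\begin{equation}\label{eq:halo}
w(u)_-\le\tfrac1{16}|w(m)|+\theta\,\|\nabla w\|\,\|u-m\|_*+5\sigma .
\end{equation}

\subsection{Polylogarithmic depth}
\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $P_t$ be the candidate set after $t$ stages. It is compact, and since $\ell\ge f^*$ it contains every optimal point. Suppose that $f(\hat x)>\ell+\epsilon/2$. By the optimality of $\hat x$, there is $g\in\partial f(\hat x)$ such that $w_i(u)=\ip{g_i}{u-\hat x_i}$ is nonnegative on all answers of oracle $i$. By convexity,
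\begin{equation}\label{eq:negative}
\sum_iw_i(x_i)\le f(x)-f(\hat x)<-\epsilon/2\qquad\text{for all }x\in P_0 .
\end{equation}
Let $\Psi_t=\max_{x\in P_t}\sum_i|w_i(x_i)|$. Since $|g|\le1$, we have $\Psi_0\le2\sqrt n$.

Let $\mu$ be the distribution chosen on $P_t$, and let $x\in P_t$. Mixing $\mu$ with weight $s$ at $x$ changes the $i$th covariance to $(1-s)\Cov_\mu(x_i)+s(1-s)(x_i-m_i)(x_i-m_i)^\top$. Differentiating the design objective at $s=0$ gives
\[
\sum_i\|x_i-m_i\|_{i,*}^2\le\sum_i\tr\big(S_i^{-1}\Cov_\mu(x_i)\big)\le nd .
\]
Also $\sum_i|w_i(m_i)|\le\Psi_t$ and $\sum_i\|g_i\|_i^2\le\sigma^2+\E_\mu\sum_iw_i^2\le\sigma^2+\Psi_t^2$. For $x\in P_{t+1}$, inequality~\eqref{eq:halo} and Cauchy-Schwarz now give
\[
\sum_iw_i(x_i)_-\le\tfrac1{16}\Psi_t+\tfrac18(\Psi_t+\sigma)+5n\sigma\le\tfrac14\Psi_t+\tfrac14\epsilon .
\]
Using $|s|=2s_-+s$ and~\eqref{eq:negative}, we get $\Psi_{t+1}\le\Psi_t/2$. After the last stage $\Psi_t\le\epsilon/2$, which contradicts~\eqref{eq:negative}.

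Consequently, a run that does not produce value at most $\ell+\epsilon/2$ certifies that $\ell<f^*$. Bisection on $[f(0)-\sqrt n,f(0)+\sqrt n]$ to precision $\epsilon/2$ gives accuracy $\epsilon$. The cost follows from Lemma~\ref{lem:survey}.
\end{proof}

\subsection{The tradeoff between rounds and load}
We now prove Theorem~\ref{thm:upper}. Put
\[
\theta=\frac{R}{96d\sqrt n},\qquad\kappa=\frac\epsilon{4n},\qquad\sigma=\frac{c\,\epsilon^3}{n^2},\qquad F(x)=f(x)+\kappa|x|^2,
\]
where $c$ is a small constant. For an instance $\omega$, let $x^\omega$ be the unique minimizer of $F$ over $\cM$, and let $v^\omega=F(x^\omega)$. There is $g\in\partial F(x^\omega)$ with $|g|\le2$ such that each $w_i^\omega(u)=\ip{g_i}{u-x^\omega_i}$ is nonnegative on $\cM_i$. Strong convexity gives
\begin{equation}\label{eq:strong}
\sum_iw^\omega_i(x_i)\le F(x)-v^\omega-\kappa|x-x^\omega|^2\qquad\text{for all }x .
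\end{equation}

We first suppose that the instance is drawn from a known, finitely supported prior. For a distribution $\mu$ on instances, $X$ denotes the minimizer of an instance drawn from $\mu$.

\textbf{Norms used by the server.} Given a distribution $\mu_0$, let $m_{i,0}=\E_{\mu_0}X_i$, and let $X^1,X^2,\dots$ be independent copies of $X$ under $\mu_0$. For each power of two $a$ with $1\le a\le4/\sigma$, define
\[
\|g\|_{i,a}=\E\max_{j\le a}|\ip{g}{X_i^j-m_{i,0}}|+a\sigma|g| .
\]
For $u\in B$, let $a_i(u)$ be the least $a$ with $\|u-m_{i,0}\|_{i,a,*}\le2d$. The largest $a$ always qualifies. Given a distribution $\mu_t$ with $t\ge1$, define a norm on affine functions by
\[
\rho_{i,t}(w)=\E_{\mu_t}|w(X_i)|+\sigma\max_B|w| .
\]

Algorithm~\ref{alg:epoch} describes one \emph{epoch}. The parameters $K$, $A$ and $J$ are all $\tO(1)$ and are specified below. For a large constant $C_0$, we set
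\[
L=\lceil C_0K^2JA(1+\theta\sqrt n)\rceil=\tO(R),\qquad\bar\alpha=K^2JAn/L .
\]
All the norms used satisfy the hypothesis of Lemma~\ref{lem:survey}. The server rejects whenever it is asked to condition on a null event.

\begin{algorithm}[ht]
\caption{One epoch, starting from a distribution $\mu_0$ on instances}\label{alg:epoch}
\begin{algorithmic}
\STATE 1. Survey every block $i$ with center $m_{i,0}$ in every norm $\|\cdot\|_{i,a}$. Let $\mu_1$ be $\mu_0$ conditioned on the replies. Draw $T$ uniformly from $\{1,\dots,L\}$.
\FOR{$t=1,\dots,T$}
\STATE 2. Let $V_1=\{1,\dots,n\}$. For $t>1$, put $i$ in $V_t$ unless $\frac12\rho_{i,s}\le\rho_{i,t}\le2\rho_{i,s}$, where $s<t$ is the last index with $i\in V_s$.
\STATE 3. Reject if some block belongs to more than $J$ of the sets $V_1,\dots,V_t$.
\STATE 4. If $t<T$, survey each $i\in V_t$ with center $m_{i,t}=\E_{\mu_t}X_i$ and norm $g\mapsto\rho_{i,t}(\ip{g}{\cdot-m_{i,t}})$. Let $\mu_{t+1}$ be $\mu_t$ conditioned on the replies.
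\ENDFOR
\STATE 5. Let $\alpha=\sum_{i\in V_T}a_i(X_i)$. Reject if $\E_{\mu_T}\alpha>\bar\alpha/K$.
\STATE \textbf{Output:} $\mu'$, which is $\mu_T$ conditioned on $\alpha\le\bar\alpha$.
\end{algorithmic}
\end{algorithm}

We first show that an epoch rarely loses an instance drawn from $\mu_0$.

\begin{lemma}\label{lem:scales}
There is $A=O(\log(2/\sigma))$, independent of $\mu_0$, such that $\E_{\mu_0}a_i(X_i)\le A$.
\end{lemma}
\begin{proof}
Take $a+1$ independent copies of $X_i-m_{i,0}$. Choose among them a basis of their span with maximal volume, breaking ties uniformly at random. By Cramer's rule, every copy is a combination of the basis with coefficients in $[-1,1]$. By symmetry, the last copy is in the basis with probability at most $d/(a+1)$.

By Markov's inequality, except with probability $2d/(a+1)$, the value $v$ of the last copy is such that this copy is outside the basis with conditional probability at least $1/2$. Such a $v$ satisfies $|\ip gv|\le2d\|g\|_{i,a}$ for all $g$. Hence $\Pr(a_i>a)\le2d/a$, and $\E a_i=1+\sum_aa\Pr(a_i>a)=O(\log(2/\sigma))$.
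\end{proof}

\begin{lemma}\label{lem:complete}
Let $K\ge2$. There is $J=O(\log(2/\sigma)\log(nK))$ such that the following holds. If the true instance has law $\mu_0$, then with probability at least $1-3/K$ the epoch does not reject and the instance lies in the support of $\mu'$. Given this event and the transcript, the instance has law $\mu'$.
\end{lemma}
\begin{proof}
For a norm $\rho$ on $\R^{d+1}$, let $\Phi(\rho)=\log\int e^{-\rho(w)}dw$, and let $\pi_\rho$ be the probability density proportional to $e^{-\rho}$. Define
\[
\Gamma(\rho,\rho')=\Phi(\rho')-\Phi(\rho)+\E_{\pi_\rho}(\rho'-\rho)=\log\E_{\pi_\rho}e^{-(\rho'-\rho)}+\E_{\pi_\rho}(\rho'-\rho).
\]
By Jensen's inequality, $\Gamma(\rho,\rho')>0$ unless $\rho'=\rho$. We claim that $\Gamma(\rho,\rho')\ge c_d>0$ whenever $\frac12\rho\le\rho'\le2\rho$ fails. The function $\Gamma(\rho,\cdot)$ is convex, so it is nondecreasing along the segment from $\rho$ to $\rho'$. It is therefore enough to consider pairs with $\frac12\rho\le\rho'\le2\rho$ and $\max|\rho'/\rho-1|\ge\frac12$. Since $\Gamma$ is invariant under linear changes of variables, we may also put $\rho$ in John position. These pairs form a compact set on which $\Gamma$ is continuous and positive. This proves the claim.

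Run the loop up to $t=L$ without Step~3, and fix a block $i$. The $\mu_t$ are posteriors, so $\rho_{i,t}(w)$ is a martingale for each $w$. Condition on the history at a time $s$ with $i\in V_s$. Let $s'$ be the next such time, or $L$ if there is none. By optional stopping the linear term in $\Gamma$ has mean zero, so
\[
\E[\Phi(\rho_{i,s'})-\Phi(\rho_{i,s})]=\E\,\Gamma(\rho_{i,s},\rho_{i,s'})\ge c_d\Pr(i\text{ appears again}).
\]
All values of $\Phi(\rho_{i,t})$ lie in an interval of length $(d+1)\log(2/\sigma)$. Summing over successive appearances, the expected number of further appearances is at most $J_0=O(\log(2/\sigma))$, conditionally on the history at any appearance. Repeated use of Markov's inequality shows that more than $1+j\lceil2J_0\rceil$ appearances occur with probability at most $2^{-j}$. With $j=\lceil\log_2(nK)\rceil$ and $J=1+j\lceil2J_0\rceil$, Step~3 rejects with probability at most $1/K$.

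The time $T$ is uniform and independent of the instance. By Lemma~\ref{lem:scales},
\[
\E\big[\alpha\cdot\mathbf 1\{\text{Step 5 is reached}\}\big]\le\frac JL\,\E_{\mu_0}\sum_ia_i(X_i)\le\frac{\bar\alpha}{K^2}.
\]
So Step~5 rejects with probability at most $1/K$. If it does not reject, the true instance has $\alpha>\bar\alpha$ with conditional probability at most $1/K$. The last assertion is Bayes' rule.
\end{proof}

The next lemma is the contraction. It holds for every true instance, including those outside the support of $\mu_0$.

\begin{lemma}\label{lem:contract}
Fix the true instance $\omega$ and a level $\ell$. Put $w_i=w_i^\omega$, $S=\sum_i|w_i(X_i)|$ and $\gamma=(\ell-v^\omega)_++n\sigma$. Suppose that $F(X)\le\ell$ under $\mu_0$, and that for some $\Psi>0$,
\begin{equation}\label{eq:invariant}
\E_{\mu_0}(S-\Psi)_+\le\theta\Psi .
\end{equation}
Then with probability at least $1-1/K$ over $T$, either the epoch rejects, or $\mu'$ satisfies~\eqref{eq:invariant} with $\Psi$ replaced by $\Psi/2+C\gamma$. Here $C$ is a constant.
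\end{lemma}
\begin{proof}
Write $|w_i(X_i)|=w_i'+w_i''$, where $w_i'=|w_i(X_i)|\min\{1,\Psi/S\}$. With expectations under $\mu_0$, let $b_i=\E|w_i(X_i)|$, $r_i^2=\E(w_i')^2$ and $e_i=\E w_i''$. By~\eqref{eq:invariant},
\[
\sum_i\Big(\frac{b_i}{\Psi}+\frac{r_i^2}{\Psi^2}+\frac{e_i}{\theta\Psi}\Big)\le4 .
\]
The sequence $V_1,V_2,\dots$ is determined by $\mu_0$ and $\omega$, and $T$ only decides where it stops. Each block appears at most $J$ times before a rejection. Put $\zeta=4KJ/L$. By Markov's inequality, except with probability $1/K$, either the epoch rejects or
\begin{equation}\label{eq:goodtime}
\sum_{i\in V_T}b_i\le\zeta\Psi,\qquad\sum_{i\in V_T}r_i^2\le\zeta\Psi^2,\qquad\sum_{i\in V_T}e_i\le\zeta\theta\Psi .
\end{equation}
Assume that~\eqref{eq:goodtime} holds and that the epoch does not reject. Every instance in the support of $\mu_T$ gives the same replies as $\omega$. So under $\mu_T$, the point $X_i$ lies in every halo returned for block $i$ in this epoch. Since $w_i$ is nonnegative on the true block, \eqref{eq:halo} applies to each of these surveys.

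\emph{Blocks in $V_T$.} We use the surveys of Step~1. We have $|w_i(m_{i,0})|\le b_i$ and
\[
\|\nabla w_i\|_{i,a}\le\E\max_{j\le a}|w_i(X_i^j)|+b_i+2a\sigma\le\sqrt a\,r_i+ae_i+b_i+2a\sigma .
\]
Apply~\eqref{eq:halo} at the scale $a=a_i(X_i)$, where the dual norm is at most $2d$. Sum over $V_T$, using~\eqref{eq:goodtime}, Cauchy-Schwarz and $|V_T|\le\alpha$. For a constant $C_1$, this gives
\begin{equation}\label{eq:stale}
\sum_{i\in V_T}w_i(X_i)_-\le H(\alpha):=C_1\Big[\big(\zeta+\theta\sqrt{\alpha\zeta}+\theta^2\alpha\zeta\big)\Psi+\sigma\alpha\Big].
\end{equation}

\emph{Blocks outside $V_T$.} We use the last survey of block $i$, made at a time $s<T$ in a norm that we denote by $\|\cdot\|$. Since $\rho_{i,s}\le2\rho_{i,T}$ and $\rho_{i,s}(1)\le2$,
\[
|w_i(m_{i,s})|\le2\rho_{i,T}(w_i),\qquad\|\nabla w_i\|=\rho_{i,s}\big(w_i-w_i(m_{i,s})\big)\le6\rho_{i,T}(w_i).
\]
By Auerbach's lemma there are $g_1,\dots,g_d$ with $\|g_j\|=1$ and $\|v\|_*\le\sum_j|\ip{g_j}v|$ for all $v$. Since $\rho_{i,T}\le2\rho_{i,s}$, it follows that $\E_{\mu_T}\|X_i-m_{i,s}\|_*\le2d$. Let $G=\sum_i\rho_{i,T}(w_i)$, and note that $G\le\E_{\mu_T}S+4n\sigma$. By~\eqref{eq:halo}, there is a random variable $Y\ge0$ such that
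\begin{equation}\label{eq:current}
\sum_{i\notin V_T}w_i(X_i)_-\le G/8+Y+5n\sigma,\qquad\E_{\mu_T}Y\le12d\theta G\le G/8 .
\end{equation}

\emph{Combining the bounds.} By~\eqref{eq:strong}, $\sum_iw_i(X_i)\le\ell-v^\omega$. Together with~\eqref{eq:stale} and~\eqref{eq:current}, this gives
\begin{equation}\label{eq:S}
S\le2H(\alpha)+G/4+10\gamma+2Y .
\end{equation}
The function $H$ is concave and increasing, and $\E_{\mu_T}\alpha\le\bar\alpha$. Taking expectations in~\eqref{eq:S} yields $G\le2H(\bar\alpha)+G/2+14\gamma$, that is, $G\le4H(\bar\alpha)+28\gamma$.

Under $\mu'$ we have $\alpha\le\bar\alpha$, and the density of $\mu'$ with respect to $\mu_T$ is at most $2$. So~\eqref{eq:S} implies
\[
\E_{\mu'}\big(S-2H(\bar\alpha)-G/4-10\gamma\big)_+\le48d\theta G .
\]
Thus $\mu'$ satisfies~\eqref{eq:invariant} at every level at least $C_2(H(\bar\alpha)+\gamma)$, for a constant $C_2$. The choice of $L$ gives $\zeta\le4/C_0$, $\theta^2\bar\alpha\zeta\le4/C_0^2$ and $\bar\alpha\le n$. For large $C_0$, we conclude that $C_2(H(\bar\alpha)+\gamma)\le\Psi/2+C\gamma$.
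\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
To \emph{test} a level $\ell$, take the posterior given all earlier replies and condition it on the optimal value of $F$ being at most $\ell$. Run $\lceil\log_2(4/\sigma)\rceil$ epochs, each starting from the output of the previous one. If none rejects, return the mean $\hat x$ of $X$ under the last distribution.

Since $S\le4\sqrt n$, condition~\eqref{eq:invariant} holds initially with $\Psi=4\sqrt n$. Suppose that the test returns and that the conclusion of Lemma~\ref{lem:contract} holds in every epoch. Then the last distribution has $\E S=O(\gamma)$. By convexity $F(\hat x)\le\ell$, so~\eqref{eq:strong} gives
\begin{equation}\label{eq:close}
\kappa|\hat x-x^\omega|^2=O\big((\ell-v^\omega)_++n\sigma\big).
\end{equation}

Run bisection on $[F(0)-3\sqrt n,F(0)+3\sqrt n]$, testing the upper end first and treating a rejection as the statement $\ell<v^\omega$. Stop when the interval has length at most $n\sigma$. Let $K$ be twelve times the largest possible number of epochs, which is $\tO(1)$ and does not depend on $K$. By Lemmas~\ref{lem:complete} and~\ref{lem:contract}, with probability at least $2/3$ every rejection is correct and every returned point satisfies~\eqref{eq:close}. The final upper end then has $\ell-v^\omega\le n\sigma$. By the choice of $\sigma$, its point is within $\epsilon/8$ of $x^\omega$. Round this point to a fixed finite $\epsilon/8$-net of $B^n$.

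We now remove the prior. Consider deterministic decision trees whose nodes make survey requests, whose edges are replies, and whose leaves are points of the net. Require them to obey the same worst-case bounds as the procedure above: depth $\tO(R)$, and $\tO(1)$ surveys of each block. These bounds do not depend on the prior. Requests and replies come from finite sets, so there are finitely many such trees.

Say that a tree wins on $\omega$ if its output is within $\epsilon/4$ of $x^\omega$. The resulting payoff matrix has finitely many rows, and hence finitely many distinct columns. We have shown that against every distribution on these columns, some tree wins with probability at least $2/3$. By von Neumann's minimax theorem, one distribution on trees wins with probability at least $2/3$ on every instance.

Finally, given the output $\hat x$, use Lemma~\ref{lem:dist} in each block to find $z_i\in\cM_i$ with $|z_i-\hat x_i|\le|x_i^\omega-\hat x_i|+\epsilon/(4\sqrt n)$. If the tree has won, then $|z-x^\omega|\le3\epsilon/4$, and so $f(z)\le f^*+\kappa n+3\epsilon/4=f^*+\epsilon$. Lemma~\ref{lem:survey} gives the stated rounds and load.
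\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:batch}]
Splitting each round into minibatches turns an algorithm with $R$ rounds and load $N$ into one with width $\tau$ and at most $R+nN/\tau$ rounds. Apply Theorem~\ref{thm:upper} with $R=\sqrt n\,(\sqrt n/\tau)^{2/d}$, clipped to the interval $[1,\sqrt n]$.
\end{proof}

\section{Proofs of the lower bounds}
The bound $n/\tau$ is immediate. Let each block be a random one of two distinct points. An algorithm that leaves a block unqueried outputs a feasible point with probability at most $1/2$. For $d=2$ this proves the lower bound of Theorem~\ref{thm:batch}, since $\sqrt{n/\tau}\le\max\{1,n/\tau\}$.

From now on $k=d-2\ge1$, constants may also depend on $\eta$, and $n$ is large. One construction proves both Theorem~\ref{thm:lower} (the \emph{load case}) and the rest of Theorem~\ref{thm:batch} (the \emph{width case}).

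\subsection{Construction}
\textbf{Parameters.} Let $r$ be a power of two with $n^{\eta/10}\le r<2n^{\eta/10}$. Let $b\ge1$ be the least power of two with
\[
b^k\ge r^3N\quad\text{(load case)},\qquad\text{or}\qquad b^{k+4}\ge\tau\quad\text{(width case)}.
\]
Let $h$ be the largest integer with $r^{2h+5}b^4\le n$. Then $r^h>\sqrt n/(b^2r^{7/2})$. Since $4r^{19/2}\le n^\eta$, the number $r^h$ exceeds $n^{1/2-\eta}N^{-2/k}$ in the load case and $n^{1/2-\eta}\tau^{-2/(d+2)}$ in the width case. If $h\le0$, the claim follows because at least one round is needed. So assume $1\le h\le5/\eta$.

List the vertices of the complete $r$-ary tree of depth $h$ in preorder as $1,\dots,L$, so that $r^h<L\le2r^h$. We will show that $L$ rounds are necessary. Let $q$ be the least power of two with $q\ge hr$, and let $Q=b^2r^2$.

\textbf{Slots and pointers.} A \emph{cell} is an element $c$ of $\{0,\dots,b-1\}^k$. We identify $\{0,\dots,b-1\}$ with a subset of $\F_Q$. A \emph{slot} is a pair $s=(s_0,c)$ with $s_0\in\F_Q$. We view it as the polynomial $s(Z)=s_0+\sum_{i=1}^kc_iZ^i$ over $\F_Q$. There are $Qb^k$ slots, and two distinct slots agree at no more than $k$ points.

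A \emph{pointer} consists of an offset in $\F_q^h$ and, for each \emph{copy} $a\in\{1,\dots,h\}$, a padding word in $\F_q^h$ and a slot. There are $2^\beta$ pointers, where $\beta=O(\log n)$. We identify them with the elements of the field $\F=\F_{2^\beta}$.

For a list $\pi$ of at most $h$ pointers, let $G_\pi\in\F_q[Z]$ be the polynomial whose lowest $h$ coefficients are the offset of the last pointer, and whose higher coefficients list all the other bits of $\pi$. Since $\log q=\Omega(\log n)$, its degree is at most a constant $D\ge2$. Distinct lists of the same length have distinct polynomials. Fix distinct points $\chi_{a,j}\in\F_q$ for $1\le a\le h$ and $1\le j\le r$.

\textbf{Hidden data.} An \emph{entry} is a tuple $e=(t,a,\alpha,s)$, consisting of a tree vertex, a copy, an \emph{address} $\alpha\in\F_q^h$, and a slot. Each entry holds an independent, uniformly random polynomial $\Pi_e\in\F[Z]$ of degree at most $Q/2$. Its \emph{shares} are its values at $Q$ fixed distinct nonzero points, which we index by $j\in\F_Q$. Any $Q/2$ shares are jointly independent of $\Pi_e(0)$. Two distinct polynomials differ in at least $Q/2$ shares.

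\textbf{Blocks.} There is one block for each tuple $(t,a,\alpha,j,z,\iota)$, with $j,z\in\F_Q$ and $1\le\iota\le\beta$. The number of these blocks is $Lhq^hQ^2\beta\le r^{2h+5}b^4\le n$. All remaining blocks are $\{0\}$. In each cell $c$, the block stores bit $\iota$ of share $j$ of the entry $(t,a,\alpha,s)$, where $s=(s_0,c)$ is the unique slot with cell $c$ and $s(j)=z$.

For $\xi\in\R^k$, put $v(\xi)=(1,\xi,|\xi|^2)\in\R^d$. For a cell $c$ and a bit $\sigma$, put $\xi(c,\sigma)=3c+(1+\sigma,0,\dots,0)$. A block with stored bits $(\sigma_c)$ is the polytope
\[
\cM_i=\conv\Big(\{0\}\ \cup\ \{v(\xi):\xi\in\{0,3,\dots,3b\}^k\}\ \cup\ \{v(\xi(c,\sigma_c)):c\text{ a cell}\}\Big).
\]
It lies in the ball of radius $W=10kb^2$. We rescale by $1/W$ below.

\textbf{Traces.} A \emph{trace} $\gamma$ is any choice of polynomials $\Pi_{t,a}\in\F[Z]$ of degree at most $Q/2$, one for each vertex and copy. It defines pointers
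\[
p_1=0,\qquad p_{t+1}=\sum_{a=1}^h\Pi_{t,a}(0).
\]
The trace is \emph{accepting} if the first bit of $p_{L+1}$ is zero.

The \emph{state} of vertex $t$ is the list of pointers on the path from the root to $t$, including $p_t$. For copy $a$, the edge from a vertex with state $\pi$ to its $j$th child carries the \emph{digit} $G_\pi(\chi_{a,j})$. The trace \emph{visits} the entry $e_{t,a}=(t,a,\alpha,s)$ defined as follows. The slot $s$ is the $a$th slot of $p_t$. The address $\alpha$ consists of the digits on the path to $t$, completed to length $h$ by the first letters of the $a$th padding word of $p_t$.

Each trace gives a point $x^\gamma\in\R^{nd}$. Take each bit $\sigma$ of each share of each $\Pi_{t,a}$, and find the block $i$ and cell $c$ that store the corresponding bit of the entry $e_{t,a}$. Set $x^\gamma_i=v(\xi(c,\sigma))$. No block is used twice, and unused blocks are set to zero. Let
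\[
\mathcal C=\conv\{x^\gamma:\gamma\text{ is accepting}\}.
\]
This set does not depend on the hidden data. The \emph{true trace} $\gamma^*$ is defined inductively by $\Pi_{t,a}=\Pi_{e_{t,a}}$. It satisfies $x^{\gamma^*}\in\cM$.

\subsection{The optimal value reveals the true trace}
\begin{lemma}\label{lem:separate}
There is a vector $y$ with $|y|^2\le2W^2LhQ\beta$ such that $\ip yx\ge0$ for all $x\in\cM$, and $\ip y{x^\gamma}\le-Q/4$ for every trace $\gamma$ whose final pointer differs from that of $\gamma^*$.
\end{lemma}
\begin{proof}
If $\gamma^*$ does not use block $i$, let $y_i=0$. If it uses cell $c$ of that block with bit $\sigma$, let $\xi^-=\xi(c,1-\sigma)$ and $y_i=(|\xi^-|^2-1,\,-2\xi^-,\,1)$. Then
\[
\ip{y_i}{v(\xi)}=|\xi-\xi^-|^2-1 .
\]
Every nonzero vertex of $\cM_i$ is $v(\xi)$ for an integer point $\xi\ne\xi^-$, so $y_i$ is nonnegative on $\cM_i$. There are $LhQ\beta$ nonzero blocks, each with $|y_i|^2\le2W^2$.

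A block contributes to $\ip y{x^\gamma}$ only if both traces use it. If they use the same cell, the contribution is $0$ or $-1$, according to whether their bits agree. If they use different cells, it is at most $9kb^2$.

Call a vertex \emph{synchronized} if it has the same state in both traces. At such a vertex the traces visit the same entries, so no contribution is positive. Call a synchronized vertex a \emph{deviation} if one of its polynomials in $\gamma$ differs from the true one. Each deviation contributes at most $-Q/2$. Let $\Delta$ be the number of deviations.

The root is synchronized. If $t$ is synchronized and is not a deviation, then $p_{t+1}$ is correct. For $t<L$, the vertex $t+1$ is then synchronized, because all its proper ancestors lie on the path to $t$. This has two consequences. First, $\Delta\ge1$, since the final pointers differ. Second, a synchronized vertex with an unsynchronized child has a deviation in its subtree. There are at most $h\Delta$ such vertices. Descendants of an unsynchronized vertex are unsynchronized, so the unsynchronized vertices form at most $rh\Delta$ full subtrees.

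Fix one of these subtrees and a copy $a$. Say that a vertex \emph{matches} if the digits on its path are the same in both traces. A vertex that does not match has no matching child. An unsynchronized vertex has different polynomials $G_\pi$ in the two traces, so it has at most $D$ matching children. The subtree therefore has at most $1+D+\dots+D^{h-1}\le D^h$ matching vertices.

A positive contribution requires a matching vertex at which the traces have different slots. Two different slots share at most $k\beta$ blocks. So the positive contributions total at most
\[
rh\Delta\cdot h\cdot D^h\cdot k\beta\cdot9kb^2=O(\Delta\,b^2r\log n)\le\Delta Q/4 .
\]
Hence $\ip y{x^\gamma}\le-\Delta Q/4\le-Q/4$.
\end{proof}

Now scale $\cM$ and $\mathcal C$ by $1/W$, and define
\[
f(x)=\min_z\big\{\dist(z,\mathcal C)+\tfrac12|x-z|^2\big\}.
\]
This function is convex and $1$-Lipschitz, and its gradient is $1$-Lipschitz. It is an increasing function of $\dist(x,\mathcal C)$, and it equals $\frac12\dist(x,\mathcal C)^2$ when the distance is at most $1$.

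If $\gamma^*$ is accepting, then $f^*=0$. Otherwise, Lemma~\ref{lem:separate} and the inequality $b^6r^h\le(b^4r^{2h})^{3/2}\le n^{3/2}$ give
\[
\dist(\cM,\mathcal C)^2\ge\frac{Q}{32W^4Lh\beta}=\Omega\Big(\frac{r^2}{b^6r^h\log n}\Big)\ge n^{-3/2},
\]
so $f^*>n^{-2}$. An algorithm of accuracy $n^{-2}$ therefore decides, with probability at least $2/3$, whether $\gamma^*$ is accepting.

\subsection{The true trace must be followed step by step}
We first reduce oracle calls to \emph{probes} of stored bits.

\begin{lemma}\label{lem:probe}
With a suitable rule for breaking ties, each oracle answer is determined by $O(1)$ stored bits of the queried block. The positions of these bits depend only on the query.
\end{lemma}
\begin{proof}
On the points $v(\xi)$, a linear objective has the form $g_0+\ip{g'}\xi+g_2|\xi|^2$. If $g_2\le0$, this is concave in $\xi$. Then the origin or a corner of the box $[0,3b]^k$ is optimal, and no probe is needed.

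If $g_2>0$, the best nonzero vertex is the one nearest to some point $\xi_0$. Let $\xi_1$ be the projection of $\xi_0$ onto the box. Rounding $\xi_1$ to the grid $\{0,3,\dots,3b\}^k$ changes only coordinates in which $\xi_1=\xi_0$. So some grid point has squared distance at most $|\xi_1-\xi_0|^2+9k/4$ from $\xi_0$. Every $\xi$ in the box satisfies $|\xi-\xi_0|^2\ge|\xi_1-\xi_0|^2+|\xi-\xi_1|^2$. Hence only points within $\frac32\sqrt k$ of $\xi_1$ can be nearest, and these belong to $O(1)$ cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of the lower bound in Theorem~\ref{thm:batch}]
The hidden data is random, so it suffices to bound the success probability of a deterministic algorithm with $L-1$ rounds. We give it extra information. Each probe reveals the whole share containing the probed bit. At the end of round $t$, we also reveal the true polynomials at vertex $t$, and hence $p_{t+1}$. In this proof, pointers and visited entries refer to the true trace.

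Let $\mathcal H_t$ be the history after round $t$. It determines $p_1,\dots,p_{t+1}$ and the positions probed in round $t+1$. Given $\mathcal H_t$, the polynomials $\Pi_e$ are independent, and each is uniform subject to what has been revealed about it.

Call vertex $t$ \emph{fresh} if at least one of the entries $e_{t,a}$ received at most $Q/2$ probes before round $t$. This event is determined by $\mathcal H_{t-1}$. If it occurs, then $p_{t+1}$ is uniform given $\mathcal H_{t-1}$. Vertex $1$ is fresh. We claim that for every $2\le u\le L$,
\begin{equation}\label{eq:fresh}
\Pr(u\text{ is the first vertex that is not fresh})\le r^{-2h}.
\end{equation}
Given the claim, vertex $L$ is fresh with probability at least $1-2/r$. The final pointer is then uniform given everything the algorithm has seen. The success probability is at most $1/2+2/r<2/3$, so $L$ rounds are necessary.

\emph{Proof of~\eqref{eq:fresh} in the load case.} Condition on a history $\mathcal H_{u-2}$ in which $u-1$ is fresh. This fixes all positions probed before round $u$, while $p_u$ is uniform. Condition also on the padding words of $p_u$. This fixes the addresses at vertex $u$, and the $h$ slots remain independent and uniform.

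For a fixed copy and address there are $Q^2\beta$ blocks, and by Lemma~\ref{lem:probe} each has received $O(N)$ probes. The fraction of the $Qb^k$ slots with more than $Q/2$ probes is therefore $O(\beta N/b^k)\le r^{-2}$. Independence over the copies gives~\eqref{eq:fresh}.

\emph{Proof of~\eqref{eq:fresh} in the width case.} Each round makes at most $\tau'=O(\tau)$ probes. For $t<u$, let $\mathcal E_a(t)$ be the set of entries for vertex $u$ and copy $a$ whose addresses begin with the true digits issued by those proper ancestors of $u$ that have index at most $t$. Let $\mathcal E_a(u)=\{e_{u,a}\}$.

If the deepest of these ancestors has depth $j$, then $|\mathcal E_a(t)|=q^{h-j-1}Qb^k$. Moreover, $t$ lies in the subtree of that ancestor, which has at most $2r^{h-j}$ vertices. Since $q\ge r$, the deterministic quantities
\[
\Lambda(t)=\sum_{t\le t'<u}\frac{\tau'}{|\mathcal E_a(t')|}\qquad\text{satisfy}\qquad\Lambda(1)\le\frac{2hr\tau'}{Qb^k}.
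\]
Let $\lambda_a(t)$ be the average number of probes received before round $t$ by an entry of $\mathcal E_a(t)$. Define
\[
Z_t=\mathbf 1\{1,\dots,t-1\text{ are fresh}\}\prod_{a=1}^h\big(\lambda_a(t)+\Lambda(t)\big).
\]

Let $t<u$, and condition on a history $\mathcal H_{t-1}$ in which $t$ is fresh. The probes of round $t$ are fixed, and they raise each average over $\mathcal E_a(t)$ by at most $\Lambda(t)-\Lambda(t+1)$. The pointer $p_{t+1}$ is uniform. There are three cases.
\begin{itemize}
\item If $t+1$ is a proper ancestor of $u$, it issues one new digit for each copy. These digits are independent and uniform, because they are the values at $h$ distinct points of a polynomial whose lowest $h$ coefficients are uniform and independent of the others.
\item If $t+1=u$, the padding words and slots are independent and uniform.
\item Otherwise, the sets $\mathcal E_a$ do not change.
\end{itemize}
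In every case, $\mathcal E_a(t+1)$ is a uniformly random part of a partition of $\mathcal E_a(t)$ into equal parts, independently over $a$. It follows that $\E Z_{t+1}\le\E Z_t$, and so $\E Z_u\le\Lambda(1)^h$.

If $u$ is the first vertex that is not fresh, then $Z_u>(Q/2)^h$. Since $Q^2b^k=r^4b^{k+4}\ge r^4\tau$, we have $2\Lambda(1)/Q=O(r^{-3})\le r^{-2}$. Markov's inequality gives~\eqref{eq:fresh}.
\end{proof}

\end{document}
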